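# The Trade-off between Pool Size and Label Budget in Active Matched-Pair Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Active matched-pair designs try to detect a treatment effect with few experiments by choosing whom to enroll from a large pool. This paper determines how many experiments a pool of a given size can save when each candidate can be treated only once. We take covariates uniform on a sphere of high dimension $d$, and any bounded nonnegative effect that depends on a fixed number of unknown linear scores. With a pool of $M$ pairs, the optimal budget is, up to lower-order factors, the reciprocal of the Gaussian noise stability of the effect at correlation $1-M^{-2/d}$. For an effect of size $\gamma$ on a halfspace of prevalence $p$, it equals

$$\gamma^{-2}\,p^{-2/(2-M^{-2/d})+o(1)}.$$

The lower bound covers every adaptive design when $\gamma\le\sqrt p$. For designs that decide on candidates as they arrive, it covers all $\gamma\le1$. It is attained by a design whose enrollment ignores the outcomes. Thus, in high dimension, learning from outcomes does not improve the exponent, and a subexponential pool cannot beat the conventional exponent. Nor can an arrival-by-arrival design whose enrollment regions enclose the responders.

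## 1 Introduction

In a matched-pair experimental design (MPED), two similar participants are randomized to treatment and control, and their outcomes are compared. Suppose the treatment has effect $\gamma$ on a fraction $p$ of the population and no effect elsewhere. Enrolling pairs at random and averaging their differences takes about $\gamma^{-2}p^{-2}$ experiments.

Li, Dasarathy and Berisha (2025) proposed to lower this cost with active learning. Their design, MPED-RobustCAL, selects pairs from a large unlabeled pool while keeping all responders inside its enrollment region. They prove validity and bound the labels needed to learn the responder region, but the gain in power is supported only by simulations. We study the question behind that proposal: how small can the budget for detection be, given the size of the pool?

**Related Work.** Adaptive enrichment trials revise their entry criteria as outcomes accrue (Simon and Simon, 2013). Optimal detection is understood mainly when a unit can be measured repeatedly. Then about $\gamma^{-2}p^{-1}$ measurements are necessary and sufficient, up to logarithms (Castro, 2014; Jamieson et al., 2016). Recent multi-armed tests of a global null also resample their arms (Imbens et al., 2026; Sandoval et al., 2026). A trial participant cannot be resampled, so the pool must supply substitutes.

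Finite pools have been studied for other tasks. Balcan et al. (2012) prove lower bounds for property testing with polynomial pools. Diakonikolas et al. (2024) show that beating passive learning of biased Gaussian halfspaces requires a pool exponential in a power of the dimension. Sharma (2026) studies when a pool learner can match membership queries. None of these results locates the cost of detection between $\gamma^{-2}p^{-2}$ and $\gamma^{-2}p^{-1}$.

**In this paper**, we find the whole curve between these two rates. The contributions are as follows.

- We give a design, *MPED-Cap*, whose budget is the reciprocal of a noise stability, up to logarithms (Theorem 4.1).
- We prove a lower bound with the same exponent for adaptive designs, for every shape of the effect (Theorem 4.2). This is the main result.
- We obtain the exact exponent for halfspaces and show that enclosing the responders forfeits any improvement in it (Corollaries 5.1 and 5.2).
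- We exhibit a class for which active enrollment gains only a constant factor until the pool is doubly exponential in the VC dimension (Theorem 5.3).

## 2 Preliminaries

### 2.1 Data model

A participant with covariates $x$ and assignment $A\in\{0,1\}$ has outcome $A\Delta(x)+f(x)+E$. The baseline $f$ is unknown, and the errors $E$ are independent centered Gaussians with a common variance.

As in Li et al. (2025), matching is taken as given, so both members of a pair share the covariates $x$. After rescaling, the treated-minus-control difference is

$$D=\Delta(x)+\mathcal N(0,1).$$

We work with $D$ alone. This loses nothing in a lower bound: when $f=-\Delta/2$, the sum of the two outcomes is independent noise.

### 2.2 Testing and the conventional design

We test $H_0:\Delta\equiv0$. A design has *level* $\alpha$ if it rejects with probability at most $\alpha$ under $H_0$. Its *power* at $\Delta$ is its rejection probability under $\Delta$. Our lower bounds assume nothing else about the test, so they include anytime-valid tests.

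The conventional design enrolls pairs at random. For $0\le\Delta\le1$, its one-sided $z$-test reaches any fixed power with $O((\mathbb E\Delta(X))^{-2})$ pairs.

### 2.3 Noise stability

Let $g:\mathbb R^k\to[0,1]$ be measurable. Let $G,G'$ be jointly Gaussian standard vectors with $\mathrm{Cov}(G,G')=\rho I_k$; we call them *$\rho$-correlated*. Put

$$p=\mathbb E\,g(G),\qquad S_\rho=\mathbb E[g(G)g(G')].$$

We assume $p>0$. The Hermite expansion shows that $S_\rho$ is nondecreasing on $[0,1]$. Together with Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11), this gives

$$p^2=S_0\le S_\rho\le p^{2/(1+\rho)}.\tag{1}$$

## 3 Problem Setup

The pool consists of $M$ pairs with independent covariates $X_1,\dots,X_M$. Except in Theorem 5.3, we use the following model.

**Assumption 3.1.** Each $X_i$ is uniform on the unit sphere of $\mathbb R^d$. Under the alternative,

$$\Delta(x)=\Delta_W(x)=\gamma\,g(Wx),$$

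where $0<\gamma\le1$ and $W$ is an unknown element of

$$\mathcal W=\{W\in\mathbb R^{k\times d}:\ \|WW^\top/d-I_k\|_{\rm op}\le d^{-1/4}\}.$$

This normalization makes the $k$ scores $WX$ approximately standard normal. The model includes halfspaces, slabs, intersections of $k$ halfspaces, and graded responses.

A *design with budget $B$* sees the whole pool and may know $g$ and $\gamma$. It enrolls at most $B$ **distinct** pairs, one at a time, using all earlier outcomes and any internal randomness. It then decides whether to reject.

A design is *streaming* if it must enroll or discard $X_i$ before seeing $X_{i+1}$. Its *enrollment region* at that moment is the set of values of $X_i$ it would accept. The theoretical version of MPED-RobustCAL is streaming, and its practical version uses the whole pool.

For fixed $\alpha,\beta>0$ with $\alpha+\beta<1$, let $B^*$ be the least budget of a level-$\alpha$ design with power at least $1-\beta$ at every $\Delta_W$, $W\in\mathcal W$.

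## 4 Matched-Pair Experimental Design with a Finite Pool

### 4.1 Finding responders with spherical caps

The cap $\{x:\langle x,U\rangle\ge\sqrt r\}$ has probability $(1-r)^{d/2}e^{o(d)}$. A pool of size $M$ can therefore supply a cohort from it when $r<1-M^{-2/d}$.

Two members of the cap have inner product close to $r$. For a random center $U$, the average effect in the cap thus has second moment about $\gamma^2S_r$. Most caps may contain few responders, but some are strongly enriched.

### 4.2 The design

**Algorithm 1: MPED-Cap$(\alpha,\beta,\gamma,v,r)$**

1. Let $\Theta=\{2^{-j}:j=0,1,\dots,\ 2^{-j}\ge\sqrt v/8\}$. For $\theta\in\Theta$, set
$$m_\theta=\Big\lceil\frac{64\theta^2}{v}\log\frac4\beta\Big\rceil,\qquad z=\sqrt{2\log\frac{\sum_\theta m_\theta}{\alpha}},\qquad n_\theta=\Big\lceil\frac{(z+\sqrt{8/\beta})^2}{\gamma^2\theta^2}\Big\rceil .$$
2. For each $\theta\in\Theta$, repeat $m_\theta$ times:
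   - Draw $U$ uniformly from the sphere.
   - Enroll the next $n_\theta$ candidates with $\langle X,U\rangle\ge\sqrt r$.
   - If their differences sum to at least $z\sqrt{n_\theta}$, reject and stop.
3. If no cohort rejects, or the pool runs out, do not reject.

Both ingredients have precedents. Random caps are the spherical filters of nearest-neighbor search (Becker et al., 2016), and the allocation across scales follows Levin (1987).

### 4.3 Label complexity

**Theorem 4.1 (Upper bound).** *Fix $k$, $\alpha$, $\beta$ and $0<\rho<r<\rho_1<1$. With $v=S_\rho$, MPED-Cap has level $\alpha$ and budget*

$$B\le C(\alpha,\beta)\,\frac{\log^2(e/v)}{\gamma^2v}.$$

*There is $d_0$, depending only on the fixed constants, with the following property. If $d\ge\max\{d_0,1/v\}$ and $M\ge B(1-\rho_1)^{-d/2}$, the power is at least $1-\beta$ whenever $\Delta\ge\Delta_W$ for some $W\in\mathcal W$.*

**Theorem 4.2 (Lower bound).** *Fix $k$ and $\rho,\varepsilon\in(0,1)$. There are $c>0$ and $d_0$, depending only on $k,\rho,\varepsilon$, such that the following holds for every $g$, $\gamma$ and $\alpha$. Put $v=S_\rho$ and suppose that*

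$$d\ge d_0,\qquad M\le(1-\rho)^{-d/2},\qquad B\le\frac{c}{\gamma^2v^{1-\varepsilon}}.$$

*Then a level-$\alpha$ design with budget $B$ has power at most $\alpha+\varepsilon$ at some $\Delta_W$, $W\in\mathcal W$, in each of two cases:*

*(i) the design is arbitrary, $\gamma^4\le v$, and $d\ge v^{-3/2}$;*

*(ii) the design is streaming and $d\ge\gamma^{-2}v^{-1}$.*

The proofs are in Appendices A and B. By (1), case (i) applies whenever $\gamma\le\sqrt p$ and $d\ge p^{-3}$. It allows budgets much larger than the dimension.

**Why does learning not help?** The usual Kullback–Leibler argument gives only $B\gtrsim1/(\gamma^2S_1)$, the cost with repeated measurements. Beyond that budget, the outcomes can carry substantial information about $W$. With an exponential pool, the design can also aim a new cohort in any direction that this information suggests.

We show that no such direction is much better than a random one. We first bound a high moment of a truncated likelihood ratio, conditional on a very noisy copy of $W$. That bound implies that $Wu$ has nearly Gaussian tails for every direction $u$ computed from the data. These tails in turn show that the truncation rarely occurs.

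Truncated likelihood ratios are classical (Ingster and Suslina, 2003), and correlated replicas are standard in spin-glass theory. The new step is to use the moment bound to justify its own truncation under adaptive enrollment.

## 5 Instantiations

### 5.1 Responders in a halfspace

Take $k=1$ and $g=\mathbf 1_{[t,\infty)}$, so that $p=\mathbb P(G\ge t)$. The responders form the set $\{x:Wx\ge t\}$.

**Corollary 5.1 (The trade-off).** *Let $p\to0$ with $\gamma\le\sqrt p$, $d\ge p^{-3}$ and $\log(1/\gamma)=o(d)$. If $1-M^{-2/d}\to\rho\in(0,1)$, then*

$$B^*=\gamma^{-2}p^{-2/(1+\rho)+o(1)}.$$

*If $\log M=o(d)$, then $B^*\ge\gamma^{-2}p^{-2+o(1)}$. Among streaming designs, both conclusions hold for all $\gamma\le1$ and $d\ge(\gamma p)^{-2}$.*

| Pool size $M$ | $e^{o(d)}$ | $2^{d/2}$ | $2^{d}$ | $4^{d}$ |
|---|---|---|---|---|
| Exponent of $1/p$ in the budget | $2$ | $4/3$ | $8/7$ | $32/31$ |

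The conventional design attains the first column as soon as the pool has the $O((\gamma p)^{-2})$ pairs it needs.

Li et al. (2025) ask for both higher power and enrollment regions that contain the responders. In high dimension, even a weak form of the second requirement rules out a better exponent.

**Corollary 5.2 (The cost of enclosing).** *For fixed $\alpha,\beta$ and $\varepsilon>0$, there are $c>0$ and $d_0$ such that the following holds when $d\ge\max\{d_0,(\gamma p)^{-2}\}$. Consider a level-$\alpha$ streaming design with budget $B$ and an unlimited stream. Suppose that, for every $W\in\mathcal W$, with probability at least $1-\beta$ it rejects and every enrollment region it uses contains at least half of the responders' probability mass. Then*

$$B\ge c\,\gamma^{-2}p^{-2+\varepsilon}.$$

This is compatible with the gains that Li et al. observe in their simulations, which use between 2 and 25 covariates.

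### 5.2 Responders defined by one biomarker

In the next model, the conventional design is optimal up to a constant factor, for all $\gamma\le1$ and against all designs.

**Theorem 5.3.** *Let $X\in\{0,1\}^d$ have independent Bernoulli$(p)$ coordinates, and let $\Delta_j(x)=\gamma x_j$ for $j\le d$. For every $\varepsilon>0$ there is $c>0$ such that, if*

$$\log(eM)\le c\,\gamma^2p^3\sqrt d\qquad\text{and}\qquad B\le\frac{c\min\{\log d,\ 1/p\}}{\gamma^2p},$$

*then every level-$\alpha$ design with budget $B$ has power at most $\alpha+\varepsilon$ at some $\Delta_j$.*

Random enrollment attains this order, using either the overall $z$-test or Bonferroni-corrected $z$-tests on the $d$ carrier groups. An unlimited pool reduces the budget to $O(\gamma^{-2})$, by enrolling carriers of every marker.

The $d$ responder regions form a class of VC dimension at most $\log_2d$. Hence, for fixed $p$ and $\gamma$, the pool needed to benefit from active enrollment can be doubly exponential in the VC dimension.

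## 6 Conclusion

In high dimension, a pool of $M$ candidates is worth as much as the ability to repeat a measurement at correlation $1-M^{-2/d}$. Cohorts of similar participants achieve the best exponent, and learning the responder region does not improve it.

The constants in Theorem 4.2 are not optimized, and the factor $v^\varepsilon$ is not claimed to be sharp. Two ranges remain open: dimensions below those in Theorem 4.2, and non-streaming designs with $\gamma^4>v$.

## Appendix A: Proof of Theorem 4.1

**Level and budget.** Under $H_0$, each cohort rejects with probability at most $e^{-z^2/2}$. A union bound gives level $\alpha$.

Since $64\theta^2/v\ge1$ on $\Theta$, we have $m_\theta\le128\theta^2v^{-1}\log(4/\beta)$. Hence $z^2=O(\log(e/v))$ and $m_\theta n_\theta=O(\gamma^{-2}v^{-1}\log(e/v))$. There are $O(\log(e/v))$ scales, which gives the budget.

**A Gaussian comparison.** Let $E_1,E_2$ be a uniformly random orthonormal pair, and let $\Sigma=WW^\top/d$. By the density formula for a block of a Haar orthogonal matrix (Diaconis et al., 1992), the $k\times2$ matrix $W[E_1\ E_2]$ has density

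$$c_d\,(\det\Sigma)^{-1}\det(I_2-Z^\top\Sigma^{-1}Z/d)^{(d-k-3)/2}$$

on $\{Z^\top\Sigma^{-1}Z\prec dI_2\}$. Dominated convergence gives $c_d\to(2\pi)^{-k}$.

On $\|Z\|_F^2\le d^{1/4}$, the last factor is at least $\exp(-\|Z\|_F^2/2-1/2-o(1))$, uniformly in $W\in\mathcal W$. For large $d$, the density there is therefore at least half the standard Gaussian density. The complement has Gaussian measure at most $1/(2d)$. So, for every measurable $\psi$ with values in $[0,1]$ and standard Gaussian $Z$,

$$\mathbb E\,\psi(W[E_1\ E_2])\ge\tfrac12\Big(\mathbb E\,\psi(Z)-\tfrac1{2d}\Big).\tag{2}$$

**Enriched caps.** Let $h(U)$ be the average of $g(Wx)$ over the cap centered at $U$. Draw $X,X'$ independently from that cap and put $s=\langle X,X'\rangle$. Their components orthogonal to $U$ are independent and isotropic, so $\mathbb P(s\ge\rho)\ge1/2$ for large $d$.

The law of $(X,X')$ is rotation invariant. Given $s$, it is therefore that of $(E_1,sE_1+\sqrt{1-s^2}E_2)$. By (2), monotonicity of $S_s$ and $d\ge1/v$,

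$$\mathbb E\,h(U)^2=\mathbb E[g(WX)g(WX')]\ge v/8.$$

Pointwise, $h^2\le v/16+4\sum_{\theta\in\Theta}\theta^2\mathbf 1\{h\ge\theta\}$. Hence $\sum_\theta\theta^2\,\mathbb P(h\ge\theta)\ge v/64$.

**Power.** First run the design on an infinite stream. The probability that no cohort has $h(U)$ at least its own $\theta$ is at most

$$\exp\Big(-\sum_\theta m_\theta\,\mathbb P(h\ge\theta)\Big)\le\beta/4.$$

In the first such cohort, the differences dominate i.i.d. variables with mean at least $\gamma\theta$ and variance at most $2$. By Chebyshev's inequality, it fails to reject with probability at most $\beta/4$.

Finally, $\langle X,U\rangle$ has density proportional to $(1-s^2)^{(d-3)/2}$ for uniform $X$. For large $d$, each cap thus has probability at least $(4/\beta)(1-\rho_1)^{d/2}$. The expected number of candidates inspected is at most $\beta M/4$, so the pool runs out with probability at most $\beta/4$. ∎

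## Appendix B: Proof of Theorem 4.2

Throughout, set

$$\delta=\min\{\varepsilon/5,\ (1-\rho)/2\},\qquad q=\lceil\delta^{-2}\rceil+1\ge26,\qquad\kappa=e^{-q^2}\gamma^{-2}.$$

### B.1 The geometry of the pool

Suppose each enrolled vector $x_t$ receives a color when it is enrolled. Let $u_t$ be its orthogonal projection onto the span of the earlier vectors of that color. Call a design *$J$-separated* if, for all outcomes, this can be done with $J$ colors so that $|u_t|^2\le\rho+\delta$ for every $t$.

**Lemma B.1.** *There are $\eta\in(0,1)$ and $c_0,C_0>0$, depending only on $\rho$ and $\delta$, such that the following hold for $d\ge1/\eta$.*

*(a) With probability at least $1-2e^{-d}$, the pool makes every design with budget $B$ $J$-separated, where*

$$J\le C_0\big(\log(eB)+B\log(ed)/d\big).$$

*(b) A streaming design with $B\le\eta d$ can be made $1$-separated without raising its level, at a loss of at most $e^{-c_0d}$ in power.*

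*Proof.* Put $r=\rho+\delta$. Say that $x$ is *close* to a subspace if its projection onto it has squared norm above $r$. For a fixed subspace of dimension $1\le j<rd$, Lemma 2.2 of Dasgupta and Gupta (2003) gives

$$\mathbb P(X\text{ is close})\le\Big(\frac{rd}j\Big)^{j/2}\Big(\frac{(1-r)d}{d-j}\Big)^{(d-j)/2}.$$

The $(2/d)$-th power of this bound tends to $1-r<1-\rho$ as $j/d\to0$. So there are $\eta,c_0>0$ such that

$$M\,\mathbb P(X\text{ is close})\le e^{-c_0d}\qquad\text{whenever }j\le\eta d.\tag{3}$$

For (b), halt without rejecting when a candidate is close to the span of those already enrolled. Each new candidate is independent of that span. By (3), halting has probability at most $e^{-c_0d}$.

For (a), choose an integer $K=K(\rho,\delta)$ with $Me^{-c_0Kd}\le e^{-d}$. Consider the event that, for some $1\le j\le\eta d$, the span of $j$ pool members has $Kj$ other members close to it. By (3) and independence, its probability is at most

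$$\sum_{j\ge1}M^je^{-c_0dKj}\le2e^{-d}.$$

Assume this event does not occur. Divide the enrollments into consecutive blocks of length $\lfloor\eta d\rfloor$, with a new palette for each block. Give each vector the first color whose current span it is not close to. We count colors as in Irani's (1994) analysis of first-fit graph coloring.

Within a block of length $n$, let $b_i$ be the final number of vectors with color at least $i$. Every vector with a color above $i$ is close to the final span of color $i$. Hence $b_{i+1}\le K(b_i-b_{i+1})$, that is, $b_{i+1}\le b_iK/(K+1)$. The block therefore uses at most $1+(K+1)\log n$ colors. Summing over blocks, with $n\le\min\{B,d\}$, proves (a). ∎

### B.2 A truncated alternative

Condition on the pool and on all internal randomness, and suppose the design is $J$-separated. Then $x_t$, its color and $u_t$ are functions of $D_1,\dots,D_{t-1}$.

Let $W$ have independent standard normal entries. With $\sigma_t^2=1-|u_t|^2$, define

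$$a_t(W)=\mathbb E_{\zeta,\zeta'}\big[g(Wu_t+\sigma_t\zeta)\,g(Wu_t+\sigma_t\zeta')\big],$$

where $\zeta,\zeta'\in\mathbb R^k$ are $\delta$-correlated. The form $(\phi,\psi)\mapsto\mathbb E[\phi(\zeta)\psi(\zeta')]$ is positive semidefinite. By Cauchy–Schwarz, for any matrices $W,W'$,

$$\mathbb E_{\zeta,\zeta'}\big[g(Wu_t+\sigma_t\zeta)\,g(W'u_t+\sigma_t\zeta')\big]\le\tfrac12\big(a_t(W)+a_t(W')\big),\tag{4}$$

$$\mathbb E_\zeta\,g(Wu_t+\sigma_t\zeta)\le\sqrt{a_t(W)}.\tag{5}$$

We switch the effect off once the $a_t$ add up to more than $\kappa$. Put

$$I_t(W)=\mathbf 1\Big\{\sum_{s\le t}a_s(W)\le\kappa\Big\},\qquad g_t(W)=I_t(W)\,g(Wx_t).$$

Then $I_t$ is nonincreasing in $t$, and $\sum_tI_ta_t\le\kappa$. If the design stops early, the remaining $D_t$ are pure noise, and we set $a_t=g_t=0$.

Let $W^0,\Xi^1,\dots,\Xi^q$ be independent standard Gaussian matrices. Define the replicas

$$W^i=\sqrt\delta\,W^0+\sqrt{1-\delta}\,\Xi^i,\qquad i=1,\dots,q,$$

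and take $W=W^1$. Distinct replicas are $\delta$-correlated, and $W^0$ is a noisy copy of $W$.

We use three joint laws for these matrices and $D=(D_1,\dots,D_B)$. In each, $D_t$ is conditionally Gaussian with unit variance. Its conditional mean is:

- $0$ under $P_0$;
- $\gamma g(Wx_t)$ under $P$;
- $\gamma g_t(W)$ under $\tilde P$.

Under $P_0$, the outcomes are independent of all the matrices. Define

$$L(W)=\exp\sum_t\Big(\gamma g_t(W)D_t-\tfrac12\gamma^2g_t(W)^2\Big),\qquad\bar L=E_0[L(W)\mid W^0,D].$$

Thus $\bar L$ is the density of the law of $(W^0,D)$ under $\tilde P$ relative to its law under $P_0$.

### B.3 A moment bound

**Lemma B.2.** *We have $E_0\bar L^q\le5$ if either $J=1$ or*

$$8q^3J\gamma^2\max\{1,\gamma\sqrt B\}\le1.\tag{6}$$

*Proof.* A superscript $i$ denotes evaluation at $W^i$. Put

$$\mu_t=\gamma\sum_ig_t^i,\qquad N_t=\sum_{i<j}g_t^ig_t^j,\qquad N=\sum_tN_t,\qquad\Lambda=\exp\sum_t\big(\mu_tD_t-\tfrac12\mu_t^2\big).$$

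We have $E_0\Lambda=1$. The replicas are independent given $W^0$, so

$$E_0\bar L^q=E_0\prod_{i=1}^qL(W^i)=E_0\big[\Lambda e^{\gamma^2N}\big].\tag{7}$$

*Case $J=1$.* Let $\mathcal H_t$ be generated by $D_s$ and all $W^ix_s$, for $s\le t$ and $1\le i\le q$. The quantities $x_t$, $W^iu_t$, $a_t^i$ and $I_t^i$ are $\mathcal H_{t-1}$-measurable.

The vector $x_t-u_t$ is orthogonal to all earlier $x_s$. Hence, given $\mathcal H_{t-1}$, the vectors $W^i(x_t-u_t)/\sigma_t$ are standard Gaussian and pairwise $\delta$-correlated. By (4),

$$E_0[N_t\mid\mathcal H_{t-1}]\le A_t:=\frac q2\sum_iI_t^ia_t^i,\qquad\sum_tA_t\le\frac{q^2\kappa}2.$$

Integrate out $D_t$, then use $e^y\le1+ye^y$ and $\gamma^2N_t\le q^2/2$. This gives

$$E_0\big[e^{\mu_tD_t-\mu_t^2/2+\gamma^2N_t}\mid\mathcal H_{t-1}\big]\le\exp\big(e^{q^2/2}\gamma^2A_t\big).$$

The resulting supermartingale bounds (7) by $\exp(e^{q^2/2}\gamma^2q^2\kappa/2)\le e$.

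*Case (6).* Work under $P_0$ and condition on $D$, so that all vectors and colors are fixed. For $\xi\in[0,1]$ we have $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$.

Let $t$ run through one color, with the filtration generated by the $W^ix_t$ of that color. By (4), (5) and the same orthogonality, the partial sums of each of

$$g(W^ix_t)g(W^jx_t)-a_t^i-a_t^j\quad(i<j)\qquad\text{and}\qquad g(W^ix_t)-2\sqrt{a_t^i}$$

exponentiate to a supermartingale. Let $R\ge0$ denote the largest partial sum of one such sequence, including the empty sum. Ville's inequality gives $\mathbb P(R\ge y)\le e^{-y}$, so $\mathbb Ee^{R/2}\le2$.

Because the indicators $I_t^i$ are nonincreasing, inserting them into one of these sums produces a partial sum. With $F=\sum_{i,t}g_t^i$, we obtain

$$N\le q^2\kappa+\sum R,\qquad F\le2q\sqrt{B\kappa}+\sum R.$$

The first sum has $J\binom q2$ terms and the second has $Jq$. Both counts are at most $Jq^2/2$. With $\omega=1/(Jq^2)$, convexity gives

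$$E_0e^{\omega(N-q^2\kappa)}\le2,\qquad E_0e^{\omega(F-2q\sqrt{B\kappa})}\le2.\tag{8}$$

Since $\gamma^2q^2\kappa\le1/2$, the first bound yields

$$P_0(\gamma^2N>1)\le2e^{-\omega/(2\gamma^2)}.$$

Next, $\Lambda e^{\gamma^2N}\le\exp\sum_t\mu_tD_t$ and $\sum_t\mu_t^2\le q\gamma^2F$. Also, $\exp\sum_t(4\mu_tD_t-8\mu_t^2)$ has mean one. By Cauchy–Schwarz,

$$E_0\big[(\Lambda e^{\gamma^2N})^2\big]\le\big(E_0e^{8q\gamma^2F}\big)^{1/2}\le2e^{\gamma\sqrt B}.$$

The last step uses (8), the bound $8q\gamma^2\le\omega$ from (6), and $16q^2e^{-q^2/2}\le1$.

Finally, split (7) according to whether $\gamma^2N\le1$. Condition (6) gives $\gamma\sqrt B\le\omega/(2\gamma^2)$, so

$$E_0\bar L^q\le e+\big(4e^{\gamma\sqrt B-\omega/(2\gamma^2)}\big)^{1/2}\le e+2\le5.\qquad∎$$

### B.4 The truncation is rare

**Lemma B.3.** *If $E_0\bar L^q\le5$, then for every $t$,*

$$\tilde E\,a_t(W)\le2\Big(\frac{6\pi}{1-\rho}\Big)^kv^{1-3\delta}.$$

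*Proof.* Write $u=u_t$ and $r=|u|^2\le\rho+\delta$. Both are functions of $D$. For $\lambda\in\mathbb R^k$, put

$$\mathcal E(\lambda)=\exp\Big(\langle\lambda,Wu\rangle-\tfrac12(1+\delta)r|\lambda|^2\Big).$$

*Step 1: directions chosen from the data have nearly Gaussian tails.* Let $\lambda$ be drawn from any probability distribution that depends only on $D$. We claim that

$$\tilde E\,\mathcal E(\lambda)\le2.\tag{9}$$

Put $q'=q/(q-1)$ and

$$Y=\exp\Big(\frac{\langle\lambda,W^0u\rangle}{\sqrt\delta}-\frac{q'r|\lambda|^2}{2\delta}\Big).$$

Under $P_0$, $W^0$ is independent of $(D,\lambda)$, so $E_0Y^{q'}=1$. Hölder's inequality gives $\tilde EY=E_0[\bar LY]\le5^{1/q}\le2$.

Under $\tilde P$, the outcomes depend on the matrices only through $W$. Given $(W,D,\lambda)$, the matrix $W^0$ is therefore Gaussian with mean $\sqrt\delta\,W$ and independent entries of variance $1-\delta$. Thus

$$\tilde E[Y\mid W,D,\lambda]=\exp\Big(\langle\lambda,Wu\rangle-\frac{r|\lambda|^2}2\Big(1+\frac1{\delta(q-1)}\Big)\Big)\ge\mathcal E(\lambda),$$

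since $q-1\ge\delta^{-2}$. This proves (9).

*Step 2: $a_t$ is bounded by a mixture of exponentials.* For $y,y'\in\mathbb R^k$, put

$$y_\pm=\frac{y\pm y'}2,\qquad Q_r=\frac{|y_+|^2}{1+r}+\frac{|y_-|^2}{1-r}.$$

An $r$-correlated Gaussian pair has density $(2\pi)^{-k}(1-r^2)^{-k/2}e^{-Q_r}$. Writing out the density in the definition of $a_t$, and using $1-r\ge(1-\rho)/2$, we get

$$a_t\le(1-\rho)^{-k}\iint g(y)g(y')\exp\Big(-\frac{|y_+-Wu|^2+|y_-|^2}{(1+\delta)(1-r)}\Big)\,dy\,dy'.$$

Apply the inequality $-|w|^2/A\le\langle\lambda,w\rangle+A|\lambda|^2/4$ with

$$w=Wu-y_+,\qquad A=(1+\delta)(1-r),\qquad\lambda=\frac{2y_+}{(1+\delta)(1+r)}.$$

Since $g\ge0$, this gives

$$a_t\le(1-\rho)^{-k}\iint g(y)g(y')\,e^{-Q_r/(1+\delta)}\,\mathcal E(\lambda)\,dy\,dy'.\tag{10}$$

*Step 3: the mass of the mixture.* Let $s=\min\{r,\rho\}$. Then $Q_r\ge Q_s/(1+\delta)$, so $Q_r/(1+\delta)\ge(1-2\delta)Q_s$. By Hölder's inequality, $g\le1$ and $S_s\le v$,

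$$\begin{aligned}\iint g(y)g(y')e^{-(1-2\delta)Q_s}&\le\Big(\iint g(y)g(y')e^{-Q_s}\Big)^{1-3\delta}\Big(\iint e^{-Q_s/3}\Big)^{3\delta}\\&\le(6\pi)^kv^{1-3\delta}.\end{aligned}$$

So (10) integrates $\mathcal E(\lambda)$ against a measure that depends only on $D$ and has mass at most $(6\pi/(1-\rho))^kv^{1-3\delta}$. Normalize this measure and apply (9). ∎

### B.5 Completing the proof

If $\gamma\sqrt B\le\varepsilon$, the theorem follows from Pinsker's inequality, because each alternative has divergence at most $\gamma^2B/2$ from the null. Assume from now on that $\gamma\sqrt B>\varepsilon$, and take $c\le1$.

In case (ii), $B\le cd$. For $c\le\eta$, Lemma B.1(b) gives $J=1$.

In case (i), the hypotheses give $B\le c\gamma^{-6+4\varepsilon}$ and $(\gamma^2B)^{3/2}\le c^{3/2}d^{1-\varepsilon}$. By Lemma B.1(a),

$$J\gamma^3\sqrt B\le C_0\sqrt c\,\Big(\gamma^{2\varepsilon}\log(e\gamma^{-6})+d^{-\varepsilon}\log(ed)\Big).$$

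The bracket is bounded in terms of $\varepsilon$ alone. Since $\max\{1,\gamma\sqrt B\}\le\gamma\sqrt B/\varepsilon$, condition (6) holds for small $c$.

In both cases, Lemmas B.2 and B.3 apply. Let $\mathcal R$ be the rejection event. By Hölder's inequality and the weighted AM–GM inequality,

$$\tilde P(\mathcal R)\le5^{1/q}P_0(\mathcal R)^{1-1/q}\le P_0(\mathcal R)+5/q\le P_0(\mathcal R)+\delta.$$

The laws $P$ and $\tilde P$ agree on the event $\{\sum_ta_t\le\kappa\}$. By Markov's inequality and Lemma B.3,

$$\tilde P\Big(\sum_ta_t>\kappa\Big)\le2e^{q^2}\Big(\frac{6\pi}{1-\rho}\Big)^k\gamma^2Bv^{1-3\delta}\le\delta$$

for small $c$, because $3\delta\le\varepsilon$. Therefore $P(\mathcal R)\le P_0(\mathcal R)+2\delta$.

Now average over the pool and the internal randomness. For $d\ge d_0$, the exceptional probability in Lemma B.1 is at most $\delta$, and $\mathbb P(W\notin\mathcal W)\le\delta$. Hence the infimum of the power over $\mathcal W$ is at most $\alpha+4\delta<\alpha+\varepsilon$. ∎

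## Appendix C: Proofs of Corollaries 5.1 and 5.2

**Corollary 5.1.** For fixed $s\in(0,1)$, we have $S_s=p^{2/(1+s)+o(1)}$ as $p\to0$. The upper estimate is (1). The lower one follows by integrating the Gaussian density over $[t,t+1]^2$ and using $p=e^{-(1+o(1))t^2/2}$.

Since $S_s\ge p^2$, the conditions on $\gamma$ and $d$ in Theorems 4.1 and 4.2 hold. Apply Theorem 4.2 at any $s>\rho$, then let $s\downarrow\rho$ and $\varepsilon\downarrow0$. This gives the lower bound, also when $\rho=0$.

For $\rho>0$, apply Theorem 4.1 with $v=S_s$ and $s<r<\rho_1<\rho$. Its budget is $e^{o(d)}$, so the pool is eventually large enough. Let $s\uparrow\rho$. MPED-Cap is streaming, so this also covers the last assertion. ∎

**Corollary 5.2.** We may assume $B\le d$, since otherwise the bound is immediate. By (2), the responders have probability at least $p/4$. A region containing half of them has probability at least $p/8$.

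At most $B$ candidates are enrolled. Hence the expected number of arrivals that meet a region of probability at least $p/8$ is at most $8B/p\le8d^2$.

Choose $\rho>0$ and $0<\varepsilon'<(1-\alpha-\beta)/2$ with $2(1-\varepsilon')/(1+\rho)\ge2-\varepsilon$. Stop the design, without rejecting, if it has not finished after $M=\lfloor(1-\rho)^{-d/2}\rfloor$ arrivals. Its power remains at least $1-\beta-8d^2/M$, which exceeds $\alpha+\varepsilon'$ for large $d$. Theorem 4.2(ii) and (1) give

$$B\ge c\gamma^{-2}S_\rho^{-(1-\varepsilon')}\ge c\gamma^{-2}p^{-2+\varepsilon}.\qquad∎$$

## Appendix D: Proof of Theorem 5.3

Set $x_t=0$ after the design stops. We define truncated likelihood ratios recursively, starting from $L_{0,j}=1$. Put

$$Z_t=\frac1d\sum_jL_{t,j},\qquad w_t=\frac1d\sum_jL_{t-1,j}\,\mathbf 1\{L_{t-1,j}\le\sqrt d\}\,x_{t,j}.$$

Call time $t$ *bad* if $w_t>p(2Z_{t-1}+1)$. If $L_{t-1,j}\le\sqrt d$ and no time up to and including $t$ is bad, set

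$$L_{t,j}=L_{t-1,j}\exp\big(x_{t,j}(\gamma D_t-\gamma^2/2)\big).$$

Otherwise set $L_{t,j}=L_{t-1,j}$.

Let $j$ be uniform, and let $\tilde P$ have density $L_{B,j}$ relative to the null law $P_0$. Then $\tilde P$ agrees with the uniform mixture of the alternatives unless a bad time occurs or $L_{B,j}>\sqrt d$. It suffices to show that the data under $\tilde P$ are close to the null, and that both exceptions are unlikely.

**Closeness to the null.** The data have density $Z_B$ under $\tilde P$. Under $P_0$, $Z_t$ is a martingale with mean one. Its increment is $e^{\gamma D_t-\gamma^2/2}-1$ times a predictable factor in $[0,p(2Z_{t-1}+1)]$. Therefore

$$E_0Z_t^2\le(1+18\gamma^2p^2)\,E_0Z_{t-1}^2.$$

The total variation distance is at most $\sqrt{e^{18c}-1}$.

**Bad times.** Under $P_0$, the outcome sequence is independent of the pool. Fix the outcomes and an ordered list of $t$ distinct pool indices. The last listed vector is independent of the weights $L_{t-1,j}$ computed from the earlier ones.

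Given those weights, $\sqrt d\,w_t$ is a sum of independent $[0,1]$-valued variables, with mean at most $\sqrt d\,pZ_{t-1}$. The inequality $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$ shows that time $t$ is bad with probability at most $e^{-p\sqrt d}$.

There are at most $(eM)^B\le e^{c^2p\sqrt d}$ lists, and $p\sqrt d\ge1/c$. For small $c$, a bad time therefore has null probability at most $e^{-1/(2c)}$. Its probability under $\tilde P$ is larger by at most $\sqrt{e^{18c}-1}$.

**Large likelihood ratios.** The bound on the predictable factor gives

$$\tilde E\log L_{B,j}\le\frac{\gamma^2}2\sum_tE_0\big[p(2Z_{t-1}+1)\big]=\tfrac32\gamma^2pB\le\tfrac32c\log d.$$

The negative part of $\log L_{B,j}$ has expectation at most $\tilde E[1/L_{B,j}]=1$. Hence

$$\tilde P(L_{B,j}>\sqrt d)\le3c+\frac2{\log d}.$$

Since $d\ge c^{-2}$, all three error bounds tend to zero with $c$. For small $c$, the average power over $j$ is at most $\alpha+\varepsilon$. ∎
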